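# On Prediction-Based Properties under Fully Informed Supervisors: A Complexity Trichotomy and the Limits of Finite-State Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Chen, Giua and Yin showed that every enforceable finite-horizon prediction-based property of a discrete-event system is enforced by a finite-state supervisor computable in exponential time. In their setting, the supervisor and the predictor observe the same events. We determine what remains of this result when the supervisor observes every event. We consider one critical region, deterministic supervisors and live closed loops. For each fixed evaluation function, deciding whether a supervisor exists is polynomial, EXPTIME-complete or Ackermann-complete, and simple closure conditions tell which. In the third case, the existence of a finite-state supervisor is undecidable. Both lower bounds of that case persist when the supervisor observes just one event more than the predictor. Pre-opacity belongs to the second case, while a slight strengthening of it, with horizon one, belongs to the third.

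## I. Introduction

### A. Motivations

A prediction-based property [2] constrains what an observer, here called the *predictor*, can infer about future visits to critical states. Each string of the closed loop has a vector recording whether such a visit is certain, impossible or uncertain at each of the next $H$ steps. After every observation, an evaluation function $\Phi$ must accept the set of vectors that the predictor considers possible.

The synthesis algorithm of [2] handles every $\Phi$. It assumes, however, that the supervisor has exactly the sensors of the predictor. In security applications, the owner of a plant usually sees more than an eavesdropper does. One might expect a supervisor that sees everything to be the easiest to synthesize, since it has nothing to estimate.

**The Multiplicity Obstacle.** Suppose that two strings reach the same state and look alike to the predictor. A better informed supervisor can give them different futures, whereas a single string has only one future. The *number* of indistinguishable strings in a state thus becomes a resource, which the plant can produce and the property can consume. The information states of [2] do not record this number. We identify exactly the evaluation functions for which it matters, and show that for these the method cannot be repaired.

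### B. Our Results and Contributions

We classify all evaluation functions with a fixed finite horizon and one critical region, for deterministic supervisors that observe every event. Functions that reject every singleton are never enforceable and are set aside.

- If $\Phi$ is preserved by deleting vectors, or by merging vectors, then finite-state supervisors suffice. The problem is polynomial when $\Phi$ tests each vector separately and EXPTIME-complete otherwise. The evaluation functions of pre-opacity and predictability are preserved by merging.
- For **every** other $\Phi$, the existence of a supervisor is Ackermann-complete and the existence of a finite-state supervisor is undecidable. Hence no terminating, sound and complete algorithm can synthesize finite-state supervisors for any such $\Phi$.
- The last two lower bounds also hold when the supervisor observes a single event that the predictor does not. So the assumption of equal observations in [2] cannot in general be relaxed by even one event.

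### C. Related Works

*1) Enforcement of Predictions:* Active prediction is EXPTIME-complete [7], and pre-opacity was introduced in [12]. Our specifications are those of [2]. We also take from [2] the idea of announcing a prediction vector first and enforcing its consistency afterwards.

*2) Unequal Observations:* Opacity control with comparable alphabets was studied in [4], where closure under union is central. Our merging condition plays a similar role. Intruders that do not know the supervisor in advance are treated in [3]. Our predictor knows it, as in [2].

*3) Synthesis and Unreliable Counters:* The closest negative result we know is due to van der Meyden and Wilke [9]. They proved that synthesis for the logic of knowledge and linear time is undecidable in hierarchical environments, and the idea of simulating lossy counters by indistinguishable runs goes back to them. That logic has unbounded temporal operators. Here the specification is one fixed invariant with bounded lookahead, and we classify all such invariants in the framework of [2]. We rely on hardness results for reset machines [8], [11], the finite-tree method for well-structured systems [6], and bounds for Dickson's lemma [5].

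### D. Organization

Section II fixes notation, and Section III states the classification. Section IV gives the algorithms and Section V the lower bounds. Section VI concludes. The longer proofs are collected in the Appendix.

## II. Preliminary

### A. System Model

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and at least one transition from each state. Its language from $x$ is $\mathcal L(G,x)$. For a language $L$, the *residual* after $s$ is $L/s=\{t\mid st\in L\}$.

The predictor observes $\Sigma_o\subseteq\Sigma$ through the natural projection $P$. The events of $\Sigma_{uo}=\Sigma\setminus\Sigma_o$ are called *hidden*. A *hidden cycle* is a cycle of $G$ consisting of hidden events.

### B. Supervisory Control

An *informed supervisor* sees the whole executed string and may disable events of a set $\Sigma_c$. We work directly with closed-loop languages.

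A *behavior from $x$* is a nonempty prefix-closed language $L\subseteq\mathcal L(G,x)$ such that every $s\in L$ has a one-event extension in $L$, and all feasible extensions of $s$ by an uncontrollable event lie in $L$. The live closed-loop languages of informed supervisors are exactly the behaviors from $x_0$. Finite-state supervisors correspond to regular behaviors.

### C. Predictions

Fix a horizon $H\ge1$, and let $X_C\subseteq X$ be the critical states. For nonempty $q\subseteq X$, let $\chi(q)$ be $\mathtt Y$ if $q\subseteq X_C$, $\mathtt N$ if $q\cap X_C=\emptyset$, and $\mathtt U$ otherwise. A behavior $L$ from $x$ has the vector
$$\xi(x,L)[k]=\chi(\{\delta(x,t)\mid t\in L,\ |t|=k\}),\qquad 0\le k\le H.$$
It lies in $\mathbb V=\{\mathtt Y,\mathtt N\}\times\{\mathtt Y,\mathtt N,\mathtt U\}^H$. A vector without $\mathtt U$ is *definite*.

The *join* $a\vee b$ of two entries is $a$ if $a=b$, and $\mathtt U$ otherwise. Vectors are joined entrywise. A nonempty union of behaviors from $x$ is a behavior, and its vector is the join of their vectors.

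For a behavior $L$ from $x_0$ and $\alpha\in P(L)$, put
$$\mathcal O(\alpha)=\{s\in L\cap(\Sigma^*\Sigma_o\cup\{\epsilon\})\mid P(s)=\alpha\},$$
$$\Xi^L(\alpha)=\{\xi(\delta(x_0,s),L/s)\mid s\in\mathcal O(\alpha)\}.$$
These are the prediction sets of [2]. An *evaluation function* $\Phi$ accepts or rejects each nonempty subset of $\mathbb V$.

## III. Classification of Prediction-Based Properties

### A. Problem Formulation

**Problem 1 (Informed Synthesis).** Fix $H$ and $\Phi$. The input is $(G,\Sigma_o,\Sigma_c,X_C)$. A *solution* is a behavior $L$ from $x_0$ such that $\Phi$ accepts $\Xi^L(\alpha)$ for all $\alpha\in P(L)$. The problem $\mathrm{Syn}(\Phi)$ asks whether a solution exists. The problem $\mathrm{FinSyn}(\Phi)$ asks whether a regular one exists.

**Example 1 (Consuming Strings).** Let $H=1$. The $(1,1)$-pre-opacity of [2] requires some vector with $v[1]\ne\mathtt Y$. Let $\Phi_{\rm alibi}$ require instead some vector with $v[1]=\mathtt N$. Consider the plant
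$$0\xrightarrow{h}0,\quad 0\xrightarrow{o}1\xrightarrow{a}2\xrightarrow{o}1,\quad 1\xrightarrow{b}3\xrightarrow{r}3,\quad 0\xrightarrow{g}4\xrightarrow{o}5\xrightarrow{o}5,$$
with $x_0=0$, $X_C=\{2,5\}$, $\Sigma_o=\{o,r\}$ and $\Sigma_c=\{a\}$.

Every observation $o^k$, $k\ge1$, occurs. Each requires a string in state 1 at which $a$ is disabled, and that string never produces another $o$. Disabling $a$ exactly after the strings $h^jo(ao)^j$ gives a solution. A finite-state supervisor divides the strings $h^jo$ into finitely many classes, each of which can serve only once. Hence no solution is regular.

### B. Main Result

**Definition 1 (Closure Conditions).** The function $\Phi$ is

- *local* if, for some $W\subseteq\mathbb V$, it accepts exactly the nonempty subsets of $W$;
- *subset-closed* if it accepts all nonempty subsets of accepted sets;
- *merge-closed* if, for all $B\subseteq\mathbb V$ and $u,v\in\mathbb V$ with $u[0]=v[0]$, acceptance of $B\cup\{u,v\}$ implies acceptance of $B\cup\{u\vee v\}$.

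Since $\Xi^L(\epsilon)$ is a singleton, no instance is solvable unless $\Phi$ accepts a singleton. From now on we assume that $\Phi$ accepts some $\{v_0\}$.

We write ACKERMANN for the class of problems decidable in time $A(p(n))$, where $A$ is Ackermann's function and $p$ is primitive recursive. Completeness for this class is under primitive recursive reductions, and complete problems have no primitive recursive algorithm [10].

**Theorem 1.** *Fix an evaluation function $\Phi$ that accepts a singleton.*

1. *If $\Phi$ is local, then $\mathrm{Syn}(\Phi)$ and $\mathrm{FinSyn}(\Phi)$ coincide and are decidable in polynomial time.*
2. *If $\Phi$ is not local but is subset-closed or merge-closed, then they coincide and are EXPTIME-complete.*
3. *If $\Phi$ is neither subset-closed nor merge-closed, then:*
   - *(a) $\mathrm{Syn}(\Phi)$ is ACKERMANN-complete, and is hard already for plants without hidden cycles.*
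   - *(b) $\mathrm{FinSyn}(\Phi)$ is complete for the recursively enumerable sets. Some solvable plants have no regular solution.*
   - *(c) Every solvable plant without hidden cycles has a finite-state supervisor, but the number of states needed has no primitive recursive bound in the size of the plant.*

**Example 2 (Applying the Classification).** The evaluation functions for pre-opacity and predictability in [2] depend only on the entrywise join of the prediction set, so they are merge-closed. Let $y$ and $n$ be the all-$\mathtt Y$ and all-$\mathtt N$ vectors. Pre-opacity accepts $\{y,n\}$ but not $\{y\}$. Predictability accepts $\{y\}$ and $\{n\}$ but not $\{y,n\}$. Both therefore fall in case 2. Our lower bounds allow arbitrary $X_C$, so they do not address the restriction to permanent faults.

The function $\Phi_{\rm alibi}$ accepts $\{(\mathtt N,\mathtt N)\}$ and $\{(\mathtt N,\mathtt N),(\mathtt N,\mathtt Y)\}$. It rejects $\{(\mathtt N,\mathtt Y)\}$ and $\{(\mathtt N,\mathtt U)\}$, so it falls in case 3.

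The same four sets place another natural requirement in case 3: no vector has $v[1]=\mathtt U$, and not all have $v[1]=\mathtt Y$. This says that, after each observation, the owner knows whether the next state is critical, while the predictor cannot be sure that it is.

## IV. Information Structure with Multiplicities

### A. Plans

A *type* is a pair $(x,v)\in X\times\mathbb V$ with $v[0]=\chi(\{x\})$. There are $d=3^H|X|$ types. The type of a behavior $L$ from $x$ is $(x,\xi(x,L))$, and the type of a string of $L$ is that of its residual.

**Definition 2 (Plans).** A *plan* for $(x,v)$ is a pair $(T,\lambda)$ with the following properties.

- $T$ is a nonempty prefix-closed subset of $\mathcal L(G,x)\cap(\Sigma_{uo}^*\cup\Sigma_{uo}^*\Sigma_o)$. Its strings in $\Sigma_{uo}^*$ satisfy the two extension conditions of a behavior. Its other strings are called *exits*.
- Each exit $t$ has a label $\lambda(t)=(\delta(x,t),v_t)$, which is a type.
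- For $1\le k\le H$, the entry $v[k]$ is the join of all $\chi(\{\delta(x,w)\})$ with $w\in T$ and $|w|=k$, and all $v_t[k-|t|]$ with $t$ an exit and $|t|<k$.

The *yield* of a plan gives, for each $\sigma\in\Sigma_o$ and each type $\tau$, the number in $\mathbb N\cup\{\omega\}$ of exits that end in $\sigma$ and have label $\tau$.

Every behavior induces a plan for its type: cut its strings at the first observable event, and label the exits by their types. The converse adapts [2, Proposition 1].

**Lemma 1.** *Label $\epsilon$ by a type $(x_0,v)$. Recursively, for each labelled string $s$, choose a plan $(T_s,\lambda_s)$ for its label, and label $st$ by $\lambda_s(t)$ for every exit $t$. Then $\bigcup_s sT_s$ is a behavior in which each label is the type of its string.*

*Proof.* The extension conditions are inherited from the plans. We check entry $k$ of all labels by induction on $k$. Entry 0 is correct by definition. A continuation of $s$ of length $k\ge1$ either lies in $T_s$ or extends an exit $t$ with $1\le|t|<k$. Entry $k-|t|$ of the label of $st$ is correct by induction. The last condition of Definition 2 then gives entry $k$ for $s$. ∎

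For vectors over $\mathbb N\cup\{\omega\}$, write $m\preceq m'$ if $m\le m'$ and the two have the same support. Put $b=(|\Sigma|+1)^{H+|X|}$.

**Lemma 2.** *For fixed $H$, there is a finite set of* normal *plans, whose types and yields can be listed in exponential time, such that:*

1. *for every plan with yield $y$, some normal plan for the same type has a yield $y'\succeq y$;*
2. *the finite entries of a normal yield sum to at most $b$;*
3. *in a normal plan, $T$ and the set of exits with any given label are regular.*

*Proof.* See the Appendix. ∎

### B. The Counting Game

**Definition 3 (Configurations and Invariants).** A *configuration* $m$ is a nonzero map from types to $\mathbb N\cup\{\omega\}$, viewed as $m(\tau)$ copies of each type $\tau$. It is *safe* if $\Phi$ accepts the set of vectors in its support. A *move* assigns a plan to each copy. Its successor $m_\sigma$ is the sum of the $\sigma$-parts of their yields. A set of configurations is *invariant* if each member is safe and has a move whose nonzero successors all lie in the set.

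An instance is solvable exactly when some invariant set contains a configuration consisting of one copy of a type $(x_0,v)$. Indeed, counting the strings of each type in the sets $\mathcal O(\alpha)$ of a solution gives an invariant set. Conversely, applying the moves of an invariant set to the labelled strings of Lemma 1 gives a solution.

Additional copies of a type that is already present do no harm, because they can imitate an existing copy. This monotonicity makes the game decidable.

**Proposition 1.** *For every $\Phi$, $\mathrm{Syn}(\Phi)$ is in ACKERMANN. A solvable plant without hidden cycles has a regular solution.*

Either closure condition makes counting unnecessary.

**Proposition 2.** *If $\Phi$ is subset-closed or merge-closed, then $\mathrm{Syn}(\Phi)$ is in EXPTIME and every solvable plant has a regular solution. If $\Phi$ is local, polynomial time suffices.*

Both propositions are proved in the Appendix.

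## V. Lower Bounds for Supervisor Synthesis

### A. Token Plants

A *token plant* is built from a finite set of *places* and a finite directed graph of *locations*, each with an outgoing edge. Events are uncontrollable unless stated otherwise.

- Each location $\ell$ and place $p$ give an *entry state* $(\ell,p)$ and a *waiting state* $[\ell,p]$.
- Each edge from $\ell$ to $\ell'$ is its own observable event. It leads from $[\ell,p]$ to $(\ell',p)$ for every $p$.
- One or more *branches* leave each entry state. A branch is a path of $H+1$ fresh hidden events. It ends in a waiting state of the same location or in a common *dump* state. A *controllable branch* has a controllable first event.

A branch *spells* a definite vector $a$ if, for $0\le k\le H$, its state after $k$ events is critical exactly when $a[k]=\mathtt Y$. The strings of $\mathcal O(\alpha)$ end in entry states, and we call them *tokens*. The vector of a token is the join of the vectors spelled by its enabled branches.

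Let $v^{\mathtt Y}$ and $v^{\mathtt N}$ arise from $v$ by replacing every $\mathtt U$ by $\mathtt Y$ and by $\mathtt N$, respectively. At a given location, a place *shows $v$ and sends to* $p_1,\dots,p_r$ if its entry state has

- two branches to the dump, spelling $v^{\mathtt Y}$ and $v^{\mathtt N}$; and
- for each $j$, one branch to the waiting state of $p_j$, spelling $v^{\mathtt Y}$.

Its tokens then have vector $v$. Unless stated otherwise, a place sends to itself only.

From the dump, an observable event $\bot$ leads to an extra entry state that shows $v_0$ and sends nothing. Every observation containing $\bot$ thus has the accepted prediction set $\{v_0\}$.

At a *routing location*, all places show $v_0$. Such a location can copy, move or discard tokens without violating $\Phi$. The plant starts at a routing location, in a special place whose single token is the *leader*. This place always keeps its token and receives no other.

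A *stage with background* $D\neq\emptyset$ consists of two consecutive locations. The first is a routing location at which the leader also sends a token to an auxiliary place for each vector of $D$. At the second, the auxiliary places show these vectors and send nothing. All other places, except one *designated* place, show a fixed member of $D$. When the leader is present, the prediction set is therefore $D$ together with the vectors of the designated tokens.

### B. Testing and Consuming Tokens

Suppose that $\Phi$ is not subset-closed. Deleting vectors one at a time, we find a rejected set $B_1\ne\emptyset$ and a vector $w$ such that $B_1\cup\{w\}$ is accepted. Let $\mathrm{Test}(p)$ be a stage with background $B_1$ in which $p$ is designated and shows $w$. When the leader is present, this stage satisfies $\Phi$ exactly when $p$ holds a token.

A failure of merge-closure forces some token to give up some branch. To implement a decrement, we must control which branch is given up and how many tokens are affected. An extremal choice achieves both.

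For definite vectors $a_1,\dots,a_4$ and a nonempty $J\subseteq\{1,2,3,4\}$, write $a_J=\bigvee_{j\in J}a_j$. A *family* is a possibly empty set of such sets $J$.

**Lemma 3.** *Suppose that $\Phi$ is not merge-closed. There are definite vectors $a_1,\dots,a_4$ with a common entry 0, a nonempty $D\subseteq\mathbb V$, a set $R\subseteq\{1,2,3,4\}$, an index $i\notin R$, and nonempty sets $J^-,J^+\supseteq\{1,\dots,i-1\}$ with the following properties. Call a family $\mathcal J$* adequate *if it covers $R$ and $D\cup\{a_J\mid J\in\mathcal J\}$ is accepted. Then:*

1. *$i\in J^+\setminus J^-$, and both $\{J^-\}$ and $\{J^-,J^+\}$ are adequate;*
2. *every adequate family whose members all contain $\{1,\dots,i-1\}$ has a member that omits $i$.*

*Proof.* Let $B,u,v$ violate merge-closure, and take $(a_1,\dots,a_4)=(u^{\mathtt Y},u^{\mathtt N},v^{\mathtt Y},v^{\mathtt N})$. Call $\mathcal J$ *legal* if it covers $\{1,2,3,4\}$ and $B\cup\{a_J\mid J\in\mathcal J\}$ is accepted. The family $\{\{1,2\},\{3,4\}\}$ is legal, and $\{\{1,2,3,4\}\}$ is not.

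Let $n_j(\mathcal J)$ count the members of $\mathcal J$ that omit $j$. Choose a legal family $\mathcal J_0$ minimizing $(n_1,\dots,n_4)$ lexicographically. This tuple is nonzero, since $\mathcal J_0\neq\{\{1,2,3,4\}\}$. Let $i$ be its first nonzero position. Choose $J^-\in\mathcal J_0$ omitting $i$ and $J^+\in\mathcal J_0$ containing $i$. With $\mathcal J_1=\mathcal J_0\setminus\{J^-\}$, put
$$D=B\cup\{a_J\mid J\in\mathcal J_1\},\qquad R=\{1,2,3,4\}\setminus\bigcup\mathcal J_1 .$$
Since $J^+\in\mathcal J_1$, we have $D\ne\emptyset$ and $i\notin R$.

A family $\mathcal J$ is adequate exactly when $\mathcal J_1\cup\mathcal J$ is legal. This gives property 1. If $\mathcal J$ violated property 2, the legal family $\mathcal J_1\cup\mathcal J$ would have $n_1=\dots=n_{i-1}=0$ and $n_i=n_i(\mathcal J_0)-1$. This contradicts minimality. ∎

Now let $\Phi$ fail both closure conditions. The gadget $\mathrm{Dec}(p)$ has three parts.

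1. It starts with a stage with background $D$ in which $p$ is designated and has four branches spelling $a_1,\dots,a_4$. Branch $j$ is controllable exactly when $j\ge i$. Branch $i$ leads back to $p$, and each other branch $j$ leads to an auxiliary place $r_j$.
2. It then performs $\mathrm{Test}(r_j)$ for every $j\in R$.
3. A routing location finally discards the tokens in all $r_j$.

Assume that the leader is present. The gadget satisfies $\Phi$ exactly when the sets of branches enabled by the tokens of $p$ form an adequate family. By Lemma 3, some token of $p$ must therefore leave $p$. Conversely, if $p$ is nonempty, one token can enable $J^-$ and all others $J^+$. Then exactly one token leaves.

### C. Simulation of Reset Machines

A *reset machine* is a nondeterministic finite automaton with counters over $\mathbb N$. Each transition increments, decrements or resets one counter. A decrement is blocked at zero. We use two known facts.

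- **(F1)** Deciding whether a reset machine has an infinite run from a given configuration is ACKERMANN-hard [11].
- **(F2)** The halting problem reduces to deciding whether a reset machine has an infinite run from its initial control state for *some* initial counter values. This is essentially due to Mayr [8], and the Appendix recalls the argument.

Given a reset machine $M$, take one place per counter. Each control state becomes a routing location with one controllable edge per outgoing transition. That edge is followed by a gadget and then by the location of the target state:

- for an increment of $p$, a routing location where the leader also sends to $p$;
- for a reset of $p$, a routing location where $p$ sends nothing;
- for a decrement of $p$, the gadget $\mathrm{Dec}(p)$.

A control state without transitions leads to a loop that tests a place which is always empty.

We consider two initializations. In the plant $G_{M,n}$, the leader sends $n_p$ tokens to each counter place $p$ at the initial location. This plant has no hidden cycle.

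In the plant $G_M^*$, the leader instead has, for each counter $p$, a branch spelling $v_0^{\mathtt Y}$ that ends in a new *loop state*. This state has a controllable hidden self-loop and an uncontrollable hidden event to the waiting state of $p$. The supervisor can thus put any positive number of tokens in $p$, or infinitely many.

**Proposition 3.** *Let $\Phi$ be neither subset-closed nor merge-closed.*

1. *$G_{M,n}$ has a solution if and only if $M$ has an infinite run from the initial values $n$.*
2. *$G_M^*$ has a regular solution if and only if $M$ has an infinite run from some initial values.*

*Proof.* Given an infinite run from $n$, let all tokens enable only the edge of the next transition, and remove exactly one token in each decrement. The token numbers then equal the counter values, so this is a solution of $G_{M,n}$.

For $G_M^*$, we may assume that all $n_p\ge1$, since increasing the initial values preserves runs. Cut the loop for $p$ after $n_p-1$ iterations and unroll it. The resulting plant has no hidden cycle and is solvable in the same way. By Proposition 1 it has a regular solution, which is also a solution of $G_M^*$.

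Conversely, let $L$ be a solution of $G_{M,n}$ or a regular solution of $G_M^*$. The branches of the leader are uncontrollable, and liveness enables an edge at each of its waiting states. Following the leader therefore gives an infinite observation sequence and an infinite path of transitions of $M$.

Along this sequence, let $c_p$ be the number of *distinct residuals* $L/s$ among the tokens $s$ in $p$. After initialization we have $c_p\le n_p$ in the first case. In the second case $c_p$ is finite, because $L$ is regular.

From one location to the next, all tokens that stay in $p$ are extended by the same string $t$, and $L/(st)=(L/s)/t$. So $c_p$ can grow only in an increment of $p$, and then by at most one. A reset makes it zero. In $\mathrm{Dec}(p)$, some token disables branch $i$, and its residual differs from that of every token that stays. Hence $c_p\ge1$ before the gadget, and $c_p$ drops by at least one.

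Execute the same transitions in $M$, starting from $n$ in the first case and from the initial numbers $c_p$ in the second. By induction, each counter $p$ is at least $c_p$. No decrement is blocked, so the run is infinite. ∎

### D. Completing the Classification

**Proposition 4.** *If $\Phi$ accepts a singleton and is not local, then $\mathrm{Syn}(\Phi)$ is EXPTIME-hard.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 1.* Cases 1 and 2 follow from Propositions 2 and 4. Case 3(a) follows from Propositions 1 and 3 and (F1).

A given finite-state supervisor can be checked in exponential time: compute the vector of each closed-loop state and apply the subset construction. So $\mathrm{FinSyn}(\Phi)$ is recursively enumerable, and it is complete by Proposition 3 and (F2). If $M$ is a single decrement loop, then $G_M^*$ has no regular solution. It does have a solution, which creates infinitely many tokens and removes one at a time. This proves 3(b).

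The first claim of 3(c) is in Proposition 1. A primitive recursive size bound would make exhaustive search a primitive recursive algorithm for plants without hidden cycles, contradicting 3(a). ∎

The reductions use very little of the supervisor's extra information.

**Theorem 2.** *Let $\Phi$ be as in case 3 of Theorem 1. Suppose that the supervisor observes only $\Sigma_o\cup\{e\}$, for one uncontrollable event $e$ hidden from the predictor. Then the existence of a live supervisor enforcing $\Phi$ is ACKERMANN-hard, and the existence of a finite-state one is undecidable.*

*Proof.* See the Appendix. ∎

## VI. Conclusion

For fully informed supervisors, and evaluation functions that accept a singleton, exponential-time finite-state synthesis is possible exactly when the function is subset-closed or merge-closed. Every other such function can test and consume indistinguishable strings. This makes synthesis Ackermann-complete and finite-state synthesis undecidable. We have not treated maximal permissiveness. For supervisors whose observations lie strictly between the predictor's and the full alphabet, we have proved only the lower bounds of Theorem 2.

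## Appendix

**Proof of Lemma 2.** Call an exit *deep* if it is longer than $H$. Group the deep exits into *classes* by their last event and final state.

Given a plan, let $\Theta$ be the set of plant transitions that it uses after hidden strings of length at least $H$. Enlarge the plan so that exactly the transitions of $\Theta$ are enabled after every such string. Each state now reached by such a string was reached by one before, so the extension conditions still hold. Every class of the enlarged plan contains an old deep exit.

In a finite class, keep the old labels and give each new exit one of them. In an infinite class, relabel the exits so that each old label of the class occurs infinitely often. This can be done with regular sets, because pumping splits an infinite regular language into any finite number of infinite regular parts. Nothing has changed up to length $H$, so we have a plan for the same type. Its yield $y'$ satisfies $y'\succeq y$.

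An exit in a finite class has length at most $H+|X|$, since otherwise a cycle in $\Theta$ could be pumped. This gives the bound $b$.

The yield is determined by the labelled part of length at most $H$, the set $\Theta$, and the number of exits with each label in each class. For fixed $H$ these data have polynomial size. Their validity can be checked in exponential time by counting paths. Keep one plan for each valid choice. ∎

**Proof of Proposition 1.** If $m\preceq m'$, there is a type-preserving surjection from the copies of $m'$ onto those of $m$. Letting each copy imitate its image turns a move at $m$ into a move at $m'$ with $m_\sigma\preceq m'_\sigma$ for all $\sigma$. Hence the upward closure of an invariant set is invariant. In particular, the greatest invariant set $\mathcal W$ is upward closed.

Call a move *normal* if it uses only normal plans and, for each type with $\omega$ copies, uses each of its plans infinitely often. A configuration has finitely many normal moves, up to permuting copies. By Lemma 2, any move can be replaced by a normal one with $\preceq$-larger successors. So each member of $\mathcal W$ has a normal move whose nonzero successors stay in $\mathcal W$. A normal move multiplies the sum of the finite entries by at most $b$.

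From each initial configuration, unfold the tree of normal moves and nonzero successors. Stop with a loss at an unsafe configuration. Otherwise stop with a win if the configuration is $\succeq$ one of its proper ancestors. An inner node wins if some move has only winning successors.

We use the following bound [5], [10]. A sequence $z_0,z_1,\dots$ in $\mathbb N^r$, in which the entries of $z_j$ are at most $c^{j+1}$ and no $j<k$ has $z_j\le z_k$, has length at most $A(p(r,c))$ for a fixed primitive recursive $p$.

Number the $3^d$ patterns of zero, positive finite and infinite entries. Encode a configuration with pattern number $\pi$ by its entries, with $\omega$ replaced by 0, followed by $\pi$ and $3^d-\pi$. The order $\le$ on codes implies $\preceq$ on configurations. Taking $r=d+2$ and $c=\max(b,3^d)$ bounds the depth of the tree. The tree can be evaluated in time elementary in this bound and the input size.

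A root in $\mathcal W$ wins by staying in $\mathcal W$. Conversely, the upward closure of the inner configurations of a winning strategy subtree is invariant. This proves membership in ACKERMANN.

Without hidden cycles, all plans and all configurations in that subtree are finite. Let the supervisor remember an inner node, a copy in its configuration, and its position in that copy's plan. At an exit it passes to the corresponding copy in the child node. If the child was stopped because it dominates an ancestor, it passes on to that ancestor through a fixed type-preserving surjection. By induction, the strings of each $\mathcal O(\alpha)$ are at a common node and occupy all its copies. By Lemma 1, this finite-state supervisor gives a solution. ∎

**Proof of Proposition 2.** Consider the variant of Definition 3 in which a position is a nonempty *set* of types, a move chooses one plan per type, and the successors are the sets of exit labels. By Lemma 2, normal plans suffice. The game then has exponential size, and its greatest invariant set is computable in exponential time.

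If that set contains some $\{(x_0,v)\}$, Lemma 1 gives a solution. The solution is regular: the supervisor stores the position, the type of its own string at the last observation, and the state of an automaton for the current plan. It remains to obtain such an invariant set from an arbitrary solution $L$.

*Subset-closed functions.* Take all nonempty sets of types that occur together in some $\mathcal O(\alpha)$. They are safe. For each type in such a set, choose one string of that type in $\mathcal O(\alpha)$ and use the plan of its residual. The $\sigma$-successor consists of types occurring in $\mathcal O(\alpha\sigma)$, as required.

*Merge-closed functions.* A *bundle* is a nonempty set $C\subseteq\mathcal O(\alpha)$ of strings that reach the same state. Its type is that of $L_C=\bigcup_{s\in C}L/s$, whose vector is the join of the vectors of its members. For each cover of some $\mathcal O(\alpha)$ by bundles, take the set of their types.

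To see that this set is safe, list the finitely many distinct vector sets of the bundles. Their union is $\Xi^L(\alpha)$. Reduce each listed set to its join by merging two elements at a time. Each step changes the union from a set $B\cup\{u,v\}$ to $B\cup\{u\vee v\}$ with $u[0]=v[0]$, so it preserves acceptance.

For a type $\tau$ in the set, let $C_\tau$ be the union of the bundles of type $\tau$. It is again a bundle of type $\tau$. Use the plan induced by $L_{C_\tau}$. Its exit $t$ is labelled by the type of the bundle $C_\tau t\cap L$. As $\tau$ and the exits ending in $\sigma$ vary, these bundles cover $\mathcal O(\alpha\sigma)$. So every nonempty successor again comes from a cover.

*Local functions.* Compute the greatest set $Z$ of types in which every $(x,v)$ admits the following choice:

- a nonempty set of events feasible at $x$, including all feasible uncontrollable ones;
- for each chosen $\sigma$, a type $(\delta(x,\sigma),v_\sigma)\in Z$, with $v_\sigma\in W$ if $\sigma\in\Sigma_o$;
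- such that $v[k]=\bigvee_\sigma v_\sigma[k-1]$ for $1\le k\le H$.

The types of the strings of any solution form such a set. Conversely, following these choices gives correct labels by the induction of Lemma 1. So a solution exists exactly when $Z$ contains some $(x_0,v)$ with $v\in W$. Each test takes polynomial time: scan the events and maintain the attainable partial joins, whose number is bounded for fixed $H$. ∎

**Proof of (F2).** Take a deterministic two-counter machine with counters $c_1,c_2$, started at zero. Add a budget $c_0$ and a clock $c_3$. A *pass* resets $c_1,c_2,c_3$ and then simulates the machine as follows.

Every instruction first moves one unit from $c_0$ to $c_3$. An increment of $c_j$ moves a unit from $c_0$ to $c_j$. A test of $c_j$ either moves a unit from $c_j$ to $c_0$ and takes the nonzero branch, or resets $c_j$ and takes the zero branch. On halting, units may be returned one at a time from $c_1,c_2,c_3$ to $c_0$, and a new pass begins.

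If the machine halts, a large enough budget supports this pass forever. Conversely, the sum of the counters, measured between unit moves, never increases. The clock therefore makes every pass finite. In an infinite run the sum is eventually constant, and from then on resets act only on empty counters. Any later complete pass is a faithful halting computation. ∎

**Proof of Proposition 4.** Acceptance by alternating polynomial-space Turing machines is EXPTIME-hard [1]. We may assume a binary tape, binary branching and termination of all computations.

The locations of a token plant record the control state and head position. A token in place $(j,c)$ says that cell $j$ contains $c$. Routing locations initialize and overwrite cells. A universal choice has two uncontrollable edges, and acceptance leads to a routing loop. It remains to implement existential choices, reading and rejection.

*Suppose that $\Phi$ is not subset-closed.* An existential choice has two controllable edges. Reading cell $j$ also has two controllable edges, and edge $c$ is followed by $\mathrm{Test}((j,c))$. Rejection leads to a loop that tests an empty place.

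An accepting strategy, followed by all tokens, gives a solution. Conversely, take a solution and follow the leader. Disabling edges can only remove tape tokens, so every reading that passes its test is correct, and rejection is never reached. The leader takes both universal edges and at least one existential edge. Its continuations thus contain an accepting computation tree.

*Suppose that $\Phi$ is subset-closed but not local.* Let $W$ be the set of vectors whose singletons are accepted. Every accepted set lies in $W$, so some nonempty subset of $W$ is rejected. Take a minimal such set $E$ and distinct $u,v\in E$.

We build a *vote*. At a routing location, the leader creates auxiliary tokens that will show the vectors of $E\setminus\{u,v\}$ and then be discarded. Just before the outgoing edge, every other token passes a choice between two hidden controllable events, leading to copies 0 and 1 of its place. Liveness enables at least one of them. At the next location, copies 0 show $u$ and copies 1 show $v$. By minimality of $E$, the prediction set is accepted exactly when only one side is occupied. From side $c$, a single uncontrollable edge $e_c$ returns the tokens to their original places, at the location for outcome $c$.

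An existential choice is a vote. Reading cell $j$ is a vote in which place $(j,c)$ can choose only side $c$. Rejection is a vote in which the leader can choose only side 0 and the tape tokens only side 1. All edges are uncontrollable, so no tape token is lost. Solutions therefore exist exactly when the machine accepts. Both constructions take polynomial time. ∎

**Proof of Theorem 2.** Modify the plants of Proposition 3 as follows. Number all branches $1,\dots,N$, and insert $j$ occurrences of $e$ at the end of branch $j$. Replace each hidden self-loop by a cycle consisting of its controllable event followed by $N$ occurrences of $e$. These insertions lie beyond the horizon of every token, so Proposition 3 remains valid with the same proof.

Let $Q$ be the projection onto $\Sigma_o\cup\{e\}$. Each controllable event is feasible only at entry states, only at waiting states, or only at loop states. Consider a string ending in a state of one given kind. The number of occurrences of $e$ in each of its maximal hidden segments identifies the branch taken and the number of loop iterations. Its $Q$-projection therefore determines it.

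Consequently, distinct strings at which a controllable event $\sigma$ is feasible have distinct $Q$-projections. Given a behavior $L$, enable $\sigma$ after $\beta$ exactly when $\beta\in Q(\{s\mid s\sigma\in L\})$. This supervisor generates $L$, and it is finite-state if $L$ is regular. Conversely, any supervisor observing through $Q$ is also an informed supervisor. Both reductions carry over. ∎
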